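# A single proof of Penot's criteria for radiant and coradiant duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot gave four criteria for strong duality in the minimization of a quasiconvex function over a convex subset of a normed space. The objective is upper semicontinuous, or only upper semicontinuous along rays if the space is finite dimensional. Either it is radiant and its constrained infimum exceeds its global infimum, or it is coradiant and the feasible set is absorbent. We prove the four criteria by one short argument which quotes no separation or extension theorem. A cone is attached to the problem, and any maximal subspace missing this cone is the graph of a dual solution.

**Key words** Coradiant function. Dual problem. Homogenization. Quasiconvexity. Radiant function. Strong duality.

## 1 Introduction

Some quasiconvex programs have a dual whose only variable is a linear form. Thach [10] studied such a duality under even convexity assumptions. Penot [6] treated it, together with its radiant counterpart, under semicontinuity assumptions; see [9] for more recent work on quasiconjugate duality. The main result of [6] is the strong duality theorem of its Section 3, stated there as Corollaries 3–6 and reproduced below as Corollary 3.

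The proofs in [6] quote two separation theorems, one for open convex sets and one for arbitrary convex sets in finite dimensions. In each of the four cases, the level of the separating hyperplane is shown to be positive and the functional is rescaled. The finite dimensional cases need a further step to make an inequality strict. The quoted theorems carry the real difficulty: the duality theorem gives back the first of them at once (Section 5).

Here we give a complete proof, common to the four cases, whose only tools are Zorn's lemma and the connectedness of $\mathbb R$. It rests on one observation: after homogenization, upper semicontinuity along rays becomes openness along the vertical lines of $X\times\mathbb R$. This is enough to construct the graph of a dual solution, already normalized and already satisfying the strict inequality.

The ingredients are classical. A maximal subspace and a connectedness argument are used in the geometric proof of the Hahn–Banach theorem ([1, Ch. II], [8, Ch. II], [3, Section 3]), which is the closest antecedent of ours. Homogenization is standard ([2], [7]). As a statement, Proposition 1 below is a variant of the algebraic separation theorem [5]. Our contribution is the arrangement of the proof, which removes both the intermediate theorems and the separate treatment of the cases.

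We follow the terminology of [6]. Let $X$ be a real normed space. A function $f:X\to\overline{\mathbb R}$ is *quasiconvex* if its strict sublevel sets are convex. A quasiconvex function is *radiant* if its nonempty strict sublevel sets contain $0$, so that $f(0)=\inf f(X)$. It is *coradiant* if these sets omit $0$ and are stable under multiplication by scalars $t\ge1$. A function is *upper semicontinuous (u.s.c.) along rays* if it is u.s.c. on each line through $0$. Its strict sublevel sets are then *open along rays*: they cut each such line in an open subset of that line. A convex set $F$ is *absorbent* if every point of $X$ lies in $tF$ for some $t>0$; in particular $0\in F$.

## 2 The framework

Let $F\subset X$ be nonempty and convex, and consider

$$(P)\qquad \text{minimize } f(x),\qquad x\in F.$$

Put $\alpha:=\inf f(F)$ and $S:=\{x\in X:f(x)<\alpha\}$, so that $S\cap F=\varnothing$. As in [6], we assume $\alpha<+\infty$ and use a sign $\varepsilon\in\{1,-1\}$ to handle both duals. For $y\in X^*$ let

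$$H_\varepsilon(y):=\{x\in X:\varepsilon y(x)\ge\varepsilon\},\qquad d_\varepsilon(y):=\inf f(H_\varepsilon(y)).$$

The dual problems are

$$(D_\varepsilon)\qquad \text{maximize } d_\varepsilon(y),\qquad y\in X^*,\quad F\subset H_\varepsilon(y).$$

In the notation of [6], $(D_1)$ maximizes $-f^\wedge$ over $F^\nabla$, and $(D_{-1})$ maximizes $-f^\vee$ over $F^\Delta$.

The constraint $F\subset H_\varepsilon(y)$ gives weak duality, $d_\varepsilon(y)\le\alpha$. With the convention $\sup\varnothing=-\infty$, there is therefore no gap when $\alpha=-\infty$. The reverse inequality $d_\varepsilon(y)\ge\alpha$ means that $H_\varepsilon(y)$ misses $S$. Hence *$y\in X^*$ solves $(D_\varepsilon)$ with no duality gap if and only if*

$$\varepsilon y(x)<\varepsilon\quad\text{for all }x\in S,\qquad \varepsilon y(u)\ge\varepsilon\quad\text{for all }u\in F. \tag{1}$$

This is the equivalence in [6, Propositions 1 and 2]; see also [10, Theorem 3.2]. We say that *strong duality* holds for $(D_\varepsilon)$ when such a $y$ exists.

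## 3 Strong duality

The construction does not use the topology of $X$. By a *convex cone* we mean a set stable under addition and under multiplication by positive scalars. The *vertical lines* of $X\times\mathbb R$ are the sets $\{z\}\times\mathbb R$ with $z\in X$.

**Proposition 1** *Let $S$ and $F$ be disjoint nonempty convex subsets of $X$, with $S$ open along rays. Suppose that $0\in S$ or that $F$ is absorbent. Then some linear form $y$ on $X$ satisfies (1), with $\varepsilon=1$ in the first case and $\varepsilon=-1$ in the second.*

**Proof.** Since $S$ and $F$ are convex, the set

$$K:=\{s(x,1)-t(u,1):\ s>0,\ t\ge0,\ x\in S,\ u\in F\}$$

is a convex cone in $X\times\mathbb R$. It omits the origin, because $s(x,1)=t(u,1)$ forces $x=u$.

The cone $K$ cuts each vertical line $\{z\}\times\mathbb R$ in a nonempty open subset of that line. Openness follows from the identity

$$s(x,1)+(0,h)=(s+h)\Big(\frac{s}{s+h}\,x,\ 1\Big)\qquad(|h|<s),$$

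since $S$ is open along rays. For nonemptiness we must write $z=sx-tu$. If $0\in S$, take $t=0$ and $x=z/s$ with $s$ large. If $F$ is absorbent, take $s=1$ and any $x\in S$, and write $x-z=tu$.

By Zorn's lemma, choose a linear subspace $G$ of $X\times\mathbb R$ which is maximal among those missing $K$. Then $L:=K+G$ is a convex cone omitting the origin, so $L$ and $-L$ are disjoint. Being unions of translates of $K$ and of $-K$, they cut every vertical line in nonempty open sets. By connectedness, every vertical line contains a point $w$ outside $L\cup(-L)$. No real multiple of $w$ lies in $L$, so $G+\mathbb Rw$ misses $K$, and $w\in G$ by maximality.

Thus $G$ meets every vertical line. It does so only once, for otherwise it would contain $\{0\}\times\mathbb R$, which meets $K$. Hence $G$ is the graph of a linear form $y$ on $X$.

The linear form $(z,r)\mapsto r-y(z)$ does not vanish on the convex set $K$, so it has a constant sign $\varepsilon$ there:

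$$s\,(\varepsilon-\varepsilon y(x))>t\,(\varepsilon-\varepsilon y(u))\qquad(s>0,\ t\ge0,\ x\in S,\ u\in F).$$

Taking $t=0$ gives the first half of (1). Taking $t=1$ and letting $s\to0$ gives the second. Finally, evaluating (1) at the origin gives $\varepsilon=1$ if $0\in S$, and $\varepsilon=-1$ if $0\in F$. $\square$

If $X$ is finite dimensional, one may take $G$ of largest dimension, and Zorn's lemma is not needed. In any dimension, only the continuity of $y$ remains to be checked.

**Theorem 2** *Let $f$ be quasiconvex and u.s.c. along rays, and let $F$ be nonempty and convex. Suppose that $X$ is finite dimensional, or that $f$ is u.s.c., or that $F$ has an interior point.*

*(a) If $f(0)<\alpha$, strong duality holds for $(D_1)$.*

*(b) If $F$ is absorbent, strong duality holds for $(D_{-1})$.*

**Proof.** If $S$ is empty, we are in case (b), and $y=0$ satisfies (1). Otherwise Proposition 1 gives a linear form $y$ satisfying (1) with the required sign. It is continuous if $X$ is finite dimensional. Under either of the other assumptions, $S$ or $F$ contains a ball. By (1), $y$ is bounded on one side on this ball, hence continuous. $\square$

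**Corollary 3** (Penot [6, Corollaries 3–6]) *Let $F$ be nonempty and convex. Suppose that $f$ is u.s.c., or that $X$ is finite dimensional and $f$ is u.s.c. along rays.*

*(a) If $f$ is radiant, and $\alpha=-\infty$ or $\alpha>\inf f(X)$, then $\sup(D_1)=\alpha$.*

*(b) If $f$ is coradiant and $F$ is absorbent, then $\sup(D_{-1})=\alpha$.*

*In both cases the supremum is attained when $\alpha$ is finite.*

**Proof.** Weak duality settles the case $\alpha=-\infty$. Otherwise apply Theorem 2, noting in (a) that $f(0)=\inf f(X)<\alpha$. $\square$

## 4 Optimality conditions

The same dual solution serves as a multiplier. For $\bar x\in F$, let $N(F,\bar x)$ be the set of $y\in X^*$ such that $y(u-\bar x)\le0$ for all $u\in F$.

**Corollary 4** *Assume the hypotheses of Theorem 2, with $\varepsilon=1$ in case (a) and $\varepsilon=-1$ in case (b). Let $\bar x$ solve $(P)$ without being a local minimizer of $f$ on $X$. Then $(D_\varepsilon)$ has a solution, and every solution $y$ satisfies*

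$$y(\bar x)=1,\qquad -\varepsilon y\in N(F,\bar x),\qquad f(x)\ge f(\bar x)\quad\text{for all }x\in H_\varepsilon(y).$$

**Proof.** By Theorem 2, solutions exist and satisfy (1). The point $\bar x$ lies in $F$ and in the closure of $S$, so (1) gives $y(\bar x)=1$. The other two conditions now restate the two halves of (1). $\square$

These are the conditions of [6, Corollaries 9, 10 and 13], written without subdifferentials. For radiant $f$, the inequality $f(0)<\alpha$ holds because $\bar x$ is not a global minimizer. We read Corollary 10 of [6] with upper semicontinuity along rays at all points, which is what its proof uses.

Corollary 12 of [6] is stated without absorbency of $F$, and we recover it only with that assumption added. The next example shows that the assumption cannot simply be dropped.

**Example.** Let $X=\mathbb R^2$ and $F=\mathbb R\times\{0\}$. Let $f$ equal $0$ on $\{x_1>1,\ x_2>0\}$, $1$ on $\{x_1>1,\ x_2\le0\}$, and $+\infty$ elsewhere. Then $f$ is coradiant and u.s.c., $\alpha=1$, and $(2,0)$ solves $(P)$ without being a local minimizer of $f$. The feasible points of $(D_{-1})$ are the forms $y(x)=cx_2$ with $c\in\mathbb R$. For each of them, $H_{-1}(y)$ contains $(2,\delta)$ for small $\delta>0$. Hence $\sup(D_{-1})=0<\alpha$.

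## 5 Links with the separation theorems

Let $U$ be an open convex set containing $0$ and disjoint from a nonempty convex set $F$. The function equal to $0$ on $U$ and to $1$ elsewhere is radiant and u.s.c., with $\alpha=1$. Corollary 3(a) and (1) then give $y\in X^*$ with $y<1$ on $U$ and $y\ge1$ on $F$. Up to a translation, this is the Hahn–Banach separation theorem for an open convex set. The brief derivation of [6, Corollary 3] is thus a passage between equivalent statements, and proofs should be compared with the separation step included.

On that basis, Section 3 dispenses with the following steps.

- The analytic route to separation forms the gauge of a translate of $S-F$, proves that it is sublinear, and applies the dominated extension theorem. No gauge or sublinear function occurs here.
- The geometric route must prove that a maximal subspace has codimension one, which it does by an argument in a plane or along a path avoiding the subspace ([3], [4]). Here connectedness is used only on vertical lines, and it shows directly that $G$ is a graph.
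- Separation of non-open convex sets in finite dimensions is a second theorem, usually obtained through relative interiors or compactness. Here finite dimensionality serves only to make $y$ continuous.
- After separation, [6] checks the level of the hyperplane, rescales, and where necessary makes an inequality strict, case by case. Here the level is $1$ by construction, and strictness is part of the relation $G\cap K=\varnothing$.
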